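\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathsf R}
\newcommand{\D}{\mathsf D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Mm}{\mathcal M}
\newcommand{\CC}{\mathbb C}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Adv}{\operatorname{Adv}^{\pm}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Optimal Guaranteed Quantum Speedups for Exact Learning,\\
and Perfect Composition of Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Gilani and Mande recently determined the largest quantum speedup
for exact learning with membership queries. We determine the smallest one.
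First, every classical query algorithm, however adaptive, can be run with about
half as many quantum queries: $T$ quantum queries simulate any decision tree of
depth $d$ with probability at least $2^{-d}\sum_{j\le T}\binom dj$, and this is
exactly optimal. Second, among classes with at most $M$ concepts and
deterministic complexity at most $d$, the largest quantum query complexity is
\[
d\sqrt{p(1-p)}\pm O(\sqrt d),\qquad\text{where } H(p)=(\ln M)/d
\]
and $H$ is the binary entropy.

The method extends beyond learning and removes the constant-factor loss from
quantum query composition. For every fixed Boolean function $g$ and every search
problem $f$, we prove $\Q(f\circ g)=(1+o(1))\Adv(g)\,\Q(f)$ as $\Q(f)\to\infty$,
up to an arbitrarily small change in the error. Similarly, learning many
concepts from a class $\Cc$ costs exactly $\Adv(\Cc)/2$ queries per concept in
the limit.
\end{abstract}

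\section{Introduction}

In exact learning~\cite{Ang88}, a learner knows a concept class
$\Cc\subseteq\zo^N$ and must identify an unknown $c\in\Cc$ by querying its bits.
A quantum learner may apply $\ket{i,b}\mapsto\ket{i,b\oplus c_i}$. We write
$\D(\Cc)$ and $\R(\Cc)$ for the deterministic and bounded-error randomized query
complexities. We write $\Q_\varepsilon(\Cc)$ for the quantum query complexity
with worst-case error $\varepsilon$, and $\Q=\Q_{1/3}$.

The largest gap between these measures is now understood. The simulations
$\D=O(\Q^3\log N)$ of Servedio and Gortler~\cite{SG04} and
$\R=O(\Q^3\log N/\log\Q)$ of Arunachalam et al.~\cite{ACL21} were both shown to
be tight by Arunachalam, Gilani and Mande~\cite{AGM26}, who asked for the optimal
relationship between classical and quantum learning. Their classes are designed
to favor the quantum learner. The other side of the relationship concerns what a
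quantum learner can count on without such help.

\begin{center}
\fbox{\emph{What speedup is a quantum learner guaranteed on every concept class?}}
\end{center}

Two well-known theorems compare a quantum learner with the classical learner that
reads all $N$ bits.

\begin{theorem}[\cite{vD98,FGGS99}]\label{thm:vandam}
The best worst-case probability of identifying a string in $\zo^N$ with $T$
quantum queries is $2^{-N}\sum_{j\le T}\binom Nj$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{Kot14}}]\label{thm:kothari}
For $N<M\le2^N$, the largest value of $\Q(\Cc)$ over classes
$\Cc\subseteq\zo^N$ of size $M$ is
$\Theta\bigl(\sqrt{N\log M/(1+\log(N/\log M))}\bigr)$.
\end{theorem}

A good classical learner is adaptive and reads far fewer than $N$ bits. Van Dam's
algorithm does not apply to it, because that algorithm needs all query positions
in advance. Grover-based simulations do apply to adaptive
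algorithms~\cite{Kot14,LL16,BT20,CMP22}, but they lose a constant factor. They
therefore guarantee no saving when the classical learner uses its queries well,
that is, when $\D(\Cc)$ is comparable to $\log|\Cc|$. We know of no earlier
general bound of the form $\Q\le0.99\,\D$ for large $\D$.

\paragraph{Main results.}
We first show that van Dam's success probability can be achieved for every
adaptive algorithm.

\begin{theorem}\label{thm:half}
For every Boolean decision tree of depth $d$ and every $T\le d$, there is a
$T$-query quantum algorithm that, on every input, outputs the leaf reached by
that input with probability at least $2^{-d}\sum_{j\le T}\binom dj$.
\end{theorem}

This is optimal for all $d$ and $T$ by Theorem~\ref{thm:vandam}. By Hoeffding's
inequality, every concept class, partial function and search problem satisfies
\[
\Q_\varepsilon\le\tfrac12\D+\sqrt{\tfrac12\D\ln(1/\varepsilon)} .
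\]
Next we find the guaranteed speedup for every class size. Let
$H(p)=-p\ln p-(1-p)\ln(1-p)$.

\begin{theorem}\label{thm:law}
Let $2\le M\le2^d$ and $0<\varepsilon<1$. Define $p\in(0,\frac12]$ by
$H(p)=(\ln M)/d$. Every class with $\D(\Cc)\le d$ and $|\Cc|\le M$ satisfies
\[
\Q_\varepsilon(\Cc)\le d\sqrt{p(1-p)}+O\bigl(\sqrt{d/\varepsilon}\bigr),
\]
with an absolute implied constant. Some such class $\Cc\subseteq\zo^d$ satisfies
\[
\Q_\varepsilon(\Cc)\ge d\sqrt{p(1-p)}-6\sqrt d/(1-\varepsilon).
\]
\end{theorem}

Taking $d=N$ gives the leading constant in Theorem~\ref{thm:kothari} whenever
$M=N^{\omega(1)}$. The extremal classes are Hamming balls. In particular, finding
all marked items among $N$, when at most $k\le N/2$ are marked, takes
$\sqrt{k(N-k)}\pm O(\sqrt N)$ queries. Both upper bounds also apply to randomized
algorithms: sample the tree first, and add the two error probabilities.

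These theorems price one particular subroutine, reading a bit, at half a query.
Our third result finds the exact price of an arbitrary Boolean subroutine, called
in superposition by an arbitrary quantum algorithm. For a function $g$ on a subset
of $\zo^m$, the general adversary bound~\cite{HLS07} is
\[
\Adv(g)=\max\bigl\{\|\Gamma\|:\ \|\Gamma\circ\Delta_j\|\le1\text{ for all }j\in[m]\bigr\}.
\]
Here $(\Delta_j)_{xy}=\mathbf 1[x_j\ne y_j]$, and $\Gamma$ ranges over real
symmetric matrices that vanish wherever $g(x)=g(y)$. A \emph{search problem} $f$
assigns a set of valid outputs to each $z$ in a subset of $\zo^n$. For
Boolean-valued $g$, the problem $f\circ g$ is to solve $f$ on
$z=(g(x^1),\dots,g(x^n))$ using queries to $x^1,\dots,x^n$. It is known that
$\Q(f\circ g)=\Theta(\Q(f)\Q(g))$ for functions~\cite{HLS07,Rei09,LMR11} and for
certain relations~\cite{BL20}.

\begin{theorem}[Perfect composition]\label{thm:comp}
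Let $g$ be a nonconstant partial Boolean function and let $A=\Adv(g)$. For all
$\gamma,\delta\in(0,1)$ there is $K=K(g,\gamma,\delta)$ such that every search
problem $f$ and every $\varepsilon\ge0$ satisfy
\[
\Q_{\varepsilon+\delta}(f\circ g)\le(A+\gamma)\,\Q_\varepsilon(f)+K
\qquad\text{and}\qquad
\Q_\varepsilon(f\circ g)\ge(A-\gamma)\,\Q_{\varepsilon+\delta}(f)-K .
\]
\end{theorem}

For example, parity on $n$ bits has complexity $\lceil n/2\rceil$ at every error
below $\frac12$~\cite{BBC01}. Hence the XOR of $n$ copies of $g$ has bounded-error
complexity $(\frac12+o(1))\,n\Adv(g)$. For the inner product of two $n$-bit
strings this is $(1+o(1))\,n/\sqrt2$. We stress that $K$ depends on $g$, so the
theorem concerns a fixed inner function and a growing outer problem.

\subsection{High-level overview}

\paragraph{The guaranteed speedup.}
A bit can be read by an interference experiment in which half of the state visits
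the oracle while the other half waits. We eliminate the waiting. The computation
enters the decision tree in a superposition of starting times. At each node, the
part that skips the oracle moves on at once. It interferes with amplitude that
reached the same node one round earlier and has just returned from the oracle.
A single query serves all nodes. The result is a wave packet that follows the
correct path and is delayed by half a round per node.

The two answers need not have equal delays: any $\lambda_0,\lambda_1>0$ with
$\lambda_0\lambda_1=\frac14$ can be achieved. We obtain Theorem~\ref{thm:law} by
charging each answer an affine function of the information it carries.

\paragraph{Perfect composition.}
A dual adversary solution gives a device that applies the phase $(-1)^{g(x)}$
with delay at most $A$. Inside a quantum algorithm, unequal delays would destroy
interference, so we pad the device until its delay is the same on every input.

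For the lower bound we simulate in the opposite direction. The simulator holds a
superposition over $g^{-1}(z_i)$ for each $i$, encoded by means of an optimal
adversary matrix. Its initial state does not depend on $z$, and answering a query
to $x^i$ causes a delay of only about $1/A$ queries to $z$.

\subsection{Other results}

Let $\Adv(\Cc)$ be the adversary bound of the identity function on $\Cc$. Let
$\Cc^n$ be the class of concatenations of $n$ concepts from $\Cc$.

\begin{theorem}\label{thm:amort}
For every class with $|\Cc|\ge2$ and every $0<\varepsilon<1$,
\[
\lim_{n\to\infty}\Q_\varepsilon(\Cc^n)/n=\tfrac12\Adv(\Cc).
\]
\end{theorem}

Thus the success probability has a sharp threshold, whose location is given by a
semidefinite program for a single instance. For point functions the cost per
instance is $\frac12\sqrt{N-1}$, although one search with small error needs about
$\frac\pi4\sqrt N$ queries~\cite{Zal99}. Section~\ref{sec:further} also gives
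consequences for Booleanization and ordered search.

\paragraph{Earlier techniques.}
The closest work is that of Belovs and Yolcu~\cite{BY23}. They showed that the
adversary bound is exactly a ``Las Vegas'' cost, in which a query is charged only
the squared norm of the part of the state that it acts on. Our gadgets are the
transducers of Belovs, Jeffery and Yolcu~\cite{BJY24}, and building one from equal
Gram matrices is an idea from those two papers. Their conversion to ordinary
queries loses a factor that grows as the error shrinks. What is new here is a
conversion with no such factor for long computations, together with the delay
equalization and the reverse simulation.

Wave packets with controlled delays appear in continuous-time quantum
walks~\cite{FGG08,Chi09}. Truncation by Hamming weight appears
in~\cite{vD98,CGM09}, and weighted decision trees in~\cite{BT20,CMP22}.
Lemma~\ref{lem:converse} is a multiplicative adversary
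argument~\cite{Spa08,LR13} in which we keep track of the leading constant.

\section{Optimal guaranteed speedup}

A \emph{query space} is a finite-dimensional space $\Mm=\bigoplus_i\Mm_i$, on
which $O_x$ acts by multiplying $\Mm_i$ by $(-1)^{x_i}$. Conjugating the target
qubit by a Hadamard gate shows that one query applies $O_x$ on $\Mm$ and the
identity on its orthogonal complement. Inner products are linear in the second
argument.

\subsection{Warm up: halving every decision tree}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Add dummy queries so that all leaves have depth $d$. An internal node $v$ queries
position $i(v)$ and has children $v0$ and $v1$. We use the following orthonormal
basis, where $0\le w\le d$: input slots $\ket{\mathrm{in},w}$, a wire $\ket v$ for
each node, a memory cell $\ket{m_v}$ for each internal node, and output slots
$\ket{\mathrm{out},\ell,w}$ for each leaf $\ell$.

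For $w=d,d-1,\dots,0$, round $w$ consists of four steps.
\begin{enumerate}
\item Swap $\ket{\mathrm{in},w}$ with the wire of the root.
\item Visit the internal nodes in order of depth. At a node $v$ of height $n$, put
$\theta=\min(w,n)/n$ and apply a unitary on the span of
$\ket v,\ket{m_v},\ket{v0},\ket{v1}$ that maps
\[
\ket v\mapsto\sqrt\theta\,\ket{m_v}+\sqrt{1-\theta}\,\frac{\ket{v0}+\ket{v1}}{\sqrt2},
\qquad
\ket{m_v}\mapsto\frac{\ket{v0}-\ket{v1}}{\sqrt2}.
\]
\item Swap each leaf wire $\ket\ell$ with $\ket{\mathrm{out},\ell,w}$.
\item If $w>0$, use one query to multiply every $\ket{m_v}$ by $(-1)^{x_{i(v)}}$.
\end{enumerate}
If the initial state is supported on the input slots, then all wires are empty
between rounds.

Let $b(n,w)=\sqrt{\binom nw2^{-n}}$, which is zero for $w>n$. Start in
$\sum_wb(d,w)\ket{\mathrm{in},w}$. We claim that in round $w$ the node of height
$n$ on the path of $x$ receives amplitude $b(n,w)$ on its wire. This holds at the
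root. Suppose it holds at $v$ for all $w$. The amplitude that passes straight
through $v$ in round $w$ is
\[
\sqrt{1-\min(w,n)/n}\;b(n,w)=b(n-1,w)/\sqrt2 .
\]
The amplitude stored in $m_v$ during round $w+1$ is
\[
\sqrt{\min(w+1,n)/n}\;b(n,w+1)=b(n-1,w)/\sqrt2,
\]
and it has since been multiplied by $(-1)^{x_{i(v)}}$. (For $w=d$ both amplitudes
are zero.) Child $vj$ therefore receives
$\frac12\bigl(1+(-1)^{j+x_{i(v)}}\bigr)b(n-1,w)$, which proves the claim. Since
$b(0,0)=1$, the final state is exactly $\ket{\mathrm{out},\ell(x),0}$, where
$\ell(x)$ is the correct leaf.

Now start instead in the normalized projection of the initial state onto the
slots $w\le T$. Its squared overlap with the original state is
$2^{-d}\sum_{w\le T}\binom dw$. By unitarity, the correct leaf is obtained with at
least this probability. The rounds $w>T$ fix the new initial state and can be
omitted. The remaining rounds make $T$ queries.
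\end{proof}

The rotations depend only on $w$ and the height. So if $i(v)$ is efficiently
computable from the answers leading to $v$, the simulation has polynomial time
overhead.

\subsection{Gadgets and useful facts}

\begin{defi}
A \emph{gadget} from $\Hh$ to $\Hh'$ is an input-independent contraction
\[
S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}:\Hh\oplus\Mm\to\Hh'\oplus\Mm,
\]
where $\Mm$ is a query space and all spaces are finite-dimensional. For
$|\zeta|<1$, put
\[
Y_x(\zeta)=(I-\zeta S_{22}O_x)^{-1}S_{21},\qquad
\Psi_x(\zeta)=S_{11}+\zeta S_{12}O_xY_x(\zeta).
\]
We call $\Psi_x$ the \emph{transfer function} of the gadget.
\end{defi}

Equivalently, $Y_x(\zeta)$ and $\Psi_x(\zeta)$ are the unique operators satisfying
\begin{equation}\label{eq:transfer}
S\bigl(\xi\oplus\zeta O_xY_x(\zeta)\xi\bigr)=\Psi_x(\zeta)\xi\oplus Y_x(\zeta)\xi
\qquad\text{for all }\xi\in\Hh .
\end{equation}

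\begin{fact}\label{fact:basic}
Gadgets have the following properties.
\begin{enumerate}
\item[(a)] $\Psi_x$ is rational, has no pole in the closed unit disc, and has norm
at most $1$ there.
\item[(b)] Transfer functions are closed under products, direct sums and tensoring
with an identity. They include all input-independent contractions.
\item[(c)] Suppose $U$ is an isometry and $S(\xi\oplus O_xV\xi)=U\xi\oplus V\xi$
for all $\xi$. Then
\[
U^*\Psi_x(\zeta)=I+(\zeta-1)V^*Y_x(\zeta).
\]
\end{enumerate}
\end{fact}

\begin{proof}
(a) Taking norms in \eqref{eq:transfer} gives $\|\Psi_x(\zeta)\|\le1$ for
$|\zeta|<1$. A rational function bounded on the open disc has no pole on its
boundary.

(b) Given $S$ and $S'$, use the query space $\Mm\oplus\Mm'$ and apply $S$ followed
by $S'$. Then \eqref{eq:transfer} holds with $Y_x\oplus Y'_x\Psi_x$ and
$\Psi'_x\Psi_x$. For the other claims use $S\oplus S'$, $S\otimes I$ and $\Mm=0$,
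respectively.

(c) The contraction $S$ preserves the norm of $a=\xi\oplus O_xV\xi$. Hence
$S^*Sa=a$, and $\langle Sa,Sb\rangle=\langle a,b\rangle$ for all $b$. Taking
$b=\eta\oplus\zeta O_xY_x(\zeta)\eta$ gives
$U^*\Psi_x+V^*Y_x=I+\zeta V^*Y_x$.
\end{proof}

We say that a scalar function $G$ has \emph{delay} $\lambda\ge0$ and
\emph{dispersion} $\sigma$ if
\[
|G(e^{\ii\omega})-e^{\ii\lambda\omega}|\le\sigma\omega^2
\qquad\text{for all }\omega\in[-\pi,\pi].
\]
For functions of modulus at most $1$, delays and dispersions add under
multiplication, by the triangle inequality. The next lemma converts delay into
queries one for one, and pays only the square root of the dispersion.

\begin{lemma}[Wave packets]\label{lem:packet}
Consider a gadget from $\CC$ to $\Hh'$. Suppose that for each allowed input $x$
there is a unit vector $\phi_x$ such that $\langle\phi_x,\Psi_x\rangle$ has delay
$\lambda_x\le\Lambda$ and dispersion $\sigma$. Then there is an algorithm making
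\[
T=\lceil\Lambda\rceil+\bigl\lceil5\sqrt{(2\sigma+1)/\varepsilon}\,\bigr\rceil
\]
queries whose final state has squared overlap at least $1-\varepsilon$ with
$\chi_x\otimes\phi_x$, for some unit vector $\chi_x$ in a clock register.
\end{lemma}

\begin{proof}
Let $k=T-\lceil\Lambda\rceil$. Put
$a_t=\sqrt{2/(k+1)}\,\sin\frac{\pi(t+1)}{k+1}$ for $0\le t<k$, and $a_t=0$
otherwise. Then
\[
\sum_ta_t^2=1,\qquad
\sum_t(a_t-a_{t-1})^2=4\sin^2\frac{\pi}{2(k+1)}\le\frac{\pi^2}{k^2}.
\]
Write $a(\zeta)=\sum_ta_t\zeta^t$. Parseval's identity and
$|\omega|\le\frac\pi2|1-e^{\ii\omega}|$ give
\begin{equation}\label{eq:window}
\int_{-\pi}^\pi|a(e^{\ii\omega})|^2\omega^2\,\frac{d\omega}{2\pi}\le\frac{\pi^4}{4k^2}.
\end{equation}

The state space is a direct sum of $T+1$ input slots $\CC$, one copy of $\Mm$,
$T+1$ output slots $\Hh'$, and discard spaces. We identify the sum of the output
slots with $\CC^{T+1}\otimes\Hh'$. Start with amplitude $a_t$ in input slot $t$.
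For $t=0,\dots,T$, apply $S$ from input slot $t$ and $\Mm$ to output slot $t$ and
$\Mm$. Then, if $t<T$, apply $O_x$ to $\Mm$. To implement $S$, use the isometry
$u\mapsto Su\oplus(I-S^*S)^{1/2}u$ with a fresh discard space, and extend it to a
unitary.

Let $m_t$ be the content of $\Mm$ just after $S$ is applied at time $t$, with
$m_{-1}=0$. Let $b_t$ be the content of output slot $t$. Then
\[
m_t=S_{21}a_t+S_{22}O_xm_{t-1},\qquad b_t=S_{11}a_t+S_{12}O_xm_{t-1}.
\]
So $b_t$ is the coefficient of $\zeta^t$ in $a(\zeta)\Psi_x(\zeta)$.

Let $r=\lceil\lambda_x\rceil$ and $\chi_x=\sum_ta_{t-r}\ket t$. This vector is
supported on $0\le t\le T$. By Parseval's identity, the overlap of the final state
with $\chi_x\otimes\phi_x$ equals
\[
\int_{-\pi}^\pi|a(e^{\ii\omega})|^2\,e^{-\ii r\omega}
\langle\phi_x,\Psi_x(e^{\ii\omega})\rangle\,\frac{d\omega}{2\pi}.
\]
The real part of $e^{-\ii r\omega}\langle\phi_x,\Psi_x(e^{\ii\omega})\rangle$ is at
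least $\cos((r-\lambda_x)\omega)-\sigma\omega^2\ge1-(\sigma+\frac12)\omega^2$.
By \eqref{eq:window}, the squared overlap is at least
$1-(2\sigma+1)\pi^4/(4k^2)\ge1-\varepsilon$.
\end{proof}

\begin{lemma}[Trees of gadgets]\label{lem:tree}
Suppose each internal node of a finite rooted tree has a gadget from $\CC$ to the
span of its children. Each edge then carries one coordinate of a transfer
function. Suppose that, for each allowed input $x$, the edges on the path to a
leaf $\ell(x)$ have total delay at most $\Lambda$ and total dispersion at most
$\sigma$. Then $\ell(x)$ can be found with error $\varepsilon$ using
$\Lambda+O(\sqrt{(\sigma+1)/\varepsilon})$ queries.
\end{lemma}

\begin{proof}
At each depth, take the direct sum of the gadgets at that depth and of identities
for the leaves already reached. Multiply these layers using
Fact~\ref{fact:basic}(b). Each leaf has a unique path from the root, so its
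coordinate in the resulting transfer function is the product of the edge
functions along that path. Apply Lemma~\ref{lem:packet} with
$\phi_x=\ket{\ell(x)}$.
\end{proof}

\subsection{Quantum upper bound}

\begin{lemma}[Reading one bit]\label{lem:bit}
Let $\lambda_0,\lambda_1>0$ satisfy $\lambda_0\lambda_1=\frac14$. There is a gadget
from $\CC$ to $\CC^2$ such that, when the queried bit is $j$, coordinate $j$ of
the transfer function has delay $\lambda_j$ and dispersion $3\lambda_j^2+1$.
\end{lemma}

\begin{proof}
Let $s_j=\sqrt{\lambda_j}$ and $\Mm=\CC$. Define $S$ on a basis by
\[
S\bigl(1\oplus(-1)^js_j\bigr)=\ket j\oplus s_j\qquad(j=0,1).
\]
This is an isometry, since $1-s_0s_1=s_0s_1$. Subtracting the two equations gives
$S_{22}=(s_0-s_1)/(s_0+s_1)$. Put $\rho=(-1)^jS_{22}$. Then
$Y_j(\zeta)=s_j(1-\rho)/(1-\zeta\rho)$, and Fact~\ref{fact:basic}(c) gives
\[
\langle j|\Psi_j(\zeta)=1+\lambda_j(\zeta-1)+\lambda_j(\zeta-1)^2\frac{\rho}{1-\zeta\rho}.
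\]
Take $\zeta=e^{\ii\omega}$. The first two terms together differ from
$e^{\ii\lambda_j\omega}$ by at most $\frac12(\lambda_j+\lambda_j^2)\omega^2$. Also
\[
\frac1{1-|\rho|}\le\frac{\max(s_0,s_1)}{\min(s_0,s_1)}=2\max(\lambda_0,\lambda_1),
\]
so the last term has modulus at most $(2\lambda_j^2+\frac12)\omega^2$. The sum of
these two bounds is at most $(3\lambda_j^2+1)\omega^2$.
\end{proof}

\begin{lemma}\label{lem:tangent}
There is an absolute constant $c>0$ with the following property. For each
$p\in(0,\frac12]$ there are $\beta>0$ and $\alpha\in[c\sqrt{p(1-p)},\frac12]$ such
that
\[
\alpha+\beta H(r)\ge\sqrt{r(1-r)}\qquad\text{for all }r\in[0,1],
\]
with equality at $r=p$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $r\le\frac12$. Regard $\sqrt{r(1-r)}$ as a
function of $H(r)$. Writing $r=1/(1+e^{2u})$ with $u\ge0$, its derivative is
\[
\frac{1-2r}{2\sqrt{r(1-r)}\,\ln\frac{1-r}r}=\frac{\sinh u}{2u},
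\]
interpreted as $\frac12$ at $u=0$. This strictly decreases as $r$ increases, so
the function is strictly concave. Let $\alpha+\beta H$ be its tangent line at
$r=p$. The function vanishes at $r=0$, so $\alpha>0$. Clearly
$\alpha\le\sqrt{p(1-p)}\le\frac12$. Finally, $\alpha/\sqrt{p(1-p)}$ is continuous
and positive on $(0,\frac12]$, and the formula for $\beta$ shows that it tends to
$\frac12$ as $p\to0$. It is therefore bounded away from zero.
\end{proof}

\begin{theorem}\label{thm:upper}
Let a Boolean decision tree have depth at most $d$ and at most $e^{dH(p)}$ leaves,
where $0<p\le\frac12$. The leaf reached by the input can be found with error
$\varepsilon$ using $d\sqrt{p(1-p)}+O(\sqrt{d/\varepsilon})$ quantum queries.
\end{theorem}

\begin{proof}
Take $\alpha,\beta$ from Lemma~\ref{lem:tangent}. At an internal node, let $\pi_j$
be the fraction of its leaves that lie below child $j$, and put
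$A_j=\alpha+\beta\ln(1/\pi_j)$. For $r=A_0/(A_0+A_1)$, Gibbs' inequality gives
\[
\frac{2A_0A_1}{A_0+A_1}=(1-r)A_0+rA_1\ \ge\ \alpha+\beta H(r)\ \ge\
\sqrt{r(1-r)}=\frac{\sqrt{A_0A_1}}{A_0+A_1}.
\]
Thus $A_0A_1\ge\frac14$. This remains true after capping each $A_j$ at
$1/(4\alpha)$, because both $A_j$ and $1/(4\alpha)$ are at least $\alpha$. We can
therefore choose $\lambda_j\le\min(A_j,1/(4\alpha))$ with
$\lambda_0\lambda_1=\frac14$. Place the gadget of Lemma~\ref{lem:bit} at the node.

Along any root-to-leaf path, the terms $\ln(1/\pi_j)$ add up to the logarithm of
the number of leaves. The total delay is therefore at most
\[
\Lambda:=\alpha d+\beta dH(p)=d\sqrt{p(1-p)}.
\]
The total dispersion is at most $d+3\Lambda/(4\alpha)\le d+3d/(4c)$. Now apply
Lemma~\ref{lem:tree}.
\end{proof}

\subsection{Quantum lower bound}

The usual adversary argument loses a factor that depends on the error. For
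independent instances, the next lemma confines this loss to a lower-order term.

\begin{lemma}\label{lem:converse}
Let $v$ be a real unit vector indexed by a class $\Cc$, and put $\mu(c)=v_c^2$.
Let $B$ be a real symmetric matrix such that
\[
0\preceq B\preceq bI,\qquad Bv=0,\qquad\|B\circ\Delta_j\|\le1\text{ for all }j,
\qquad a:=\sum_c\mu(c)B_{cc}>0 .
\]
If a $T$-query algorithm identifies all of $n$ independent samples from $\mu$ with
probability at least $s>0$, then $T\ge na/2-(2/s)\sqrt{nab}$.
\end{lemma}

\begin{proof}
Run the algorithm coherently, with an input register initialized to
$v^{\otimes n}$. Let $B_n$ be the sum of the $n$ copies of $B$ acting on this
register. Put $\kappa=\sqrt{nab}$ and $\theta=1/\kappa$. We track the expectation
of $e^{\theta B_n}$. It starts at $1$ and changes only during queries.

A query to position $j$ of one instance acts on that instance by
$Z=\operatorname{diag}((-1)^{c_j})$. We have $ZBZ=B+E$, where
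$E=-2B\circ\Delta_j$ has norm at most $2$. The matrix $F(t)=e^{t(B+E)}e^{-tB}$
satisfies $F'(t)=F(t)\,e^{tB}Ee^{-tB}$, and $\|e^{tB}Ee^{-tB}\|\le2e^{tb}$.
Gr\"onwall's inequality gives $\|F(\theta/2)\|\le\exp(\theta e^{\theta b/2})$.
Hence
\[
Ze^{\theta B}Z=e^{\theta B/2}F(\theta/2)^*F(\theta/2)e^{\theta B/2}
\preceq\exp(2\theta e^{\theta b/2})\,e^{\theta B}.
\]
The query is block diagonal in the queried position, so the final joint state
$\psi$ satisfies
\begin{equation}\label{eq:mgf}
\langle\psi,e^{\theta B_n}\psi\rangle\le\exp(2T\theta e^{\theta b/2}).
\end{equation}

Write $\psi=\sum_x(v^{\otimes n})_x\ket x\otimes\psi_x$. Let $\Pi_x$ be the
projector onto output $x$. Let $\phi_x$ be the normalization of $\Pi_x\psi_x$, or
any unit vector in the range of $\Pi_x$ if $\Pi_x\psi_x=0$. Put
$\phi=\sum_x(v^{\otimes n})_x\ket x\otimes\phi_x$. Then
\[
\langle\phi,\psi\rangle=\mathbb E_x\|\Pi_x\psi_x\|\ge s .
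\]
The $\phi_x$ are orthonormal, so the input register of $\phi$ is in the state
$\operatorname{diag}(\mu)^{\otimes n}$. In this state, $B_n$ has mean $na$ and
variance at most $nab$.

Let $P$ be the spectral projector for $B_n\ge na-2\kappa/s$. Chebyshev's
inequality gives $\|(I-P)\phi\|\le s/2$, and therefore $\|P\psi\|\ge s/2$.
Comparing with \eqref{eq:mgf} yields
\[
Te^{\theta b/2}\ge na/2-\kappa/s-\kappa\ln(2/s).
\]
Use $e^{-\theta b/2}\ge1-\theta b/2$ and $na\theta b=\kappa$ to conclude that
\[
T\ge na/2-\kappa\bigl(1/s+\ln(2/s)+1/4\bigr)\ge na/2-2\kappa/s.\qedhere
\]
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take an optimal decision tree for $\Cc$. Delete the nodes that no concept reaches,
and contract the nodes with one child. The result has $|\Cc|\le e^{dH(p)}$ leaves,
so Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $\Cc=\{x\in\zo^d:|x|\le pd\}$. It has $\D(\Cc)\le d$ and
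$|\Cc|\le e^{dH(p)}=M$. The claim is trivial if $pd\le4$. Otherwise define $q>0$ by
$\sqrt q=\sqrt p-2/\sqrt d$. Then $pd-qd\ge4\sqrt{qd}$. By Chebyshev's inequality,
a string of $d$ independent Bernoulli$(q)$ bits lies in $\Cc$ with probability at
least $15/16$. A learner for $\Cc$ identifies this string with probability at
least $s=\frac{15}{16}(1-\varepsilon)$.

Apply Lemma~\ref{lem:converse} to $n=d$ copies of the one-bit class, with
\[
v=(\sqrt{1-q},\sqrt q),\qquad B=\frac{I-vv^*}{\sqrt{q(1-q)}}.
\]
The off-diagonal entries of $B$ equal $-1$. Here $a=2\sqrt{q(1-q)}$ and
$b=1/\sqrt{q(1-q)}$, so $ab=2$. Thus
\[
\Q_\varepsilon(\Cc)\ge d\sqrt{q(1-q)}-\frac{2\sqrt{2d}}s
\ge d\sqrt{p(1-p)}-2\sqrt d-\frac{4\sqrt d}{1-\varepsilon},
\]
which implies the stated bound.
\end{proof}

\section{Perfect composition}

We use the dual form of the adversary bound for Boolean input alphabets.

\begin{fact}[{\cite[Theorem 6.2]{Rei09}}]\label{fact:dual}
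For every function $g$ on a subset of $\zo^m$, there are vectors $u_{x,j}$ such
that $\sum_j\|u_{x,j}\|^2\le\Adv(g)$ for all $x$, and
$\sum_{j:x_j\ne y_j}\langle u_{x,j},u_{y,j}\rangle=1$ whenever $g(x)\ne g(y)$.
\end{fact}

\subsection{Gadgets with prescribed delay}

\begin{lemma}\label{lem:prescribed}
Let $X\subseteq\zo^m$. For $x\in X$, let $U_x:\Hh\to\Hh'$ be an isometry and let
$V_x:\Hh\to\Mm$ be a linear map into a query space. Suppose that
\begin{equation}\label{eq:gram}
I-U_x^*U_y=V_x^*(I-O_xO_y)V_y\qquad\text{for all }x,y\in X.
\end{equation}
Let $L_x$ be Hermitian operators with $L_x-V_x^*V_x$ positive definite. Then there
are a gadget and a constant $C$ such that, for all $x\in X$ and $|\omega|\le\pi$,
\[
\bigl\|U_x^*\Psi_x(e^{\ii\omega})-(I+\ii\omega L_x)\bigr\|\le C\omega^2 .
\]
\end{lemma}

\begin{proof}
Enlarge $\Mm$ by the query space $\CC^m\otimes\CC^X\otimes\Hh$, whose first factor
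is the queried position. Let $e\in\CC^m$ be the uniform unit vector, and let
$N_x=(L_x-V_x^*V_x)^{1/2}$. Replace $V_x\xi$ by
\[
V_x\xi\oplus(e\otimes\ket x\otimes N_x\xi).
\]
Now $V_x^*V_x=L_x$. Equation~\eqref{eq:gram} still holds: for $x\ne y$ the new
components have orthogonal labels, and for $x=y$ we have $I-O_xO_x=0$.

By \eqref{eq:gram}, the assignment
$\xi\oplus O_xV_x\xi\mapsto U_x\xi\oplus V_x\xi$ preserves inner products. It
therefore extends to an isometry on the span $\mathcal L$ of all the vectors on
the left. Let $S$ equal this isometry on $\mathcal L$ and zero on
$\mathcal L^\perp$.

We claim that $I-S_{22}O_x$ is invertible for each $x\in X$. Suppose
$S_{22}O_xu=u$. Then $S$ does not shorten $0\oplus O_xu$, so this vector lies in
$\mathcal L$. Write
\[
0\oplus O_xu=\sum_y(\xi_y\oplus O_yV_y\xi_y).
\]
Applying $S$ gives $u=\sum_yV_y\xi_y$, and hence $\sum_y(O_x-O_y)V_y\xi_y=0$. The
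component of this equation with label $\ket y$ is
$(O_x-O_y)e\otimes N_y\xi_y=0$. Since $N_y$ is invertible, $\xi_y=0$ for all
$y\ne x$. Also $\sum_y\xi_y=0$, so $\xi_x=0$ and $u=0$. This proves the claim.

It follows that $Y_x$ is analytic near $\zeta=1$. The equation
$S_{21}+S_{22}O_xV_x=V_x$ shows that $Y_x(1)=V_x$. By Fact~\ref{fact:basic}(c),
\[
U_x^*\Psi_x(\zeta)=I+(\zeta-1)L_x+O(|\zeta-1|^2).
\]
This proves the bound near $\omega=0$. Away from $0$ it follows from
$\|\Psi_x\|\le1$. Since $X$ is finite, one constant $C$ works for all $x$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\phi_0,\dots,\phi_T$ be unit vectors that may depend on the input, except for
$\phi_0$. Let $\lambda\ge0$. Suppose transfer functions
$\Psi^{(1)},\dots,\Psi^{(T)}$ satisfy
\[
\|\Psi^{(t)}(e^{\ii\omega})\phi_{t-1}-e^{\ii\lambda\omega}\phi_t\|\le C\omega^2
\]
for all $t$, all $|\omega|\le\pi$ and all allowed inputs. Then $\phi_T$ can be
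prepared to trace distance $\delta$ with $\lambda T+O(\sqrt{CT+1}/\delta)$ queries.
\end{lemma}

\begin{proof}
The transfer functions are contractions. By the triangle inequality,
$\Psi^{(T)}\cdots\Psi^{(1)}\phi_0$ is within $CT\omega^2$ of
$e^{\ii\lambda T\omega}\phi_T$. Apply Lemma~\ref{lem:packet} with
$\varepsilon=\delta^2$, and discard the clock.
\end{proof}

For the rest of this section, fix $g$ and $A=\Adv(g)$ as in
Theorem~\ref{thm:comp}. Implied constants may depend on $g$ and $\lambda$, but not
on $f$, $n$ or $T$. We write queries in phase form and defer all measurements.

\subsection{Quantum upper bound}

\begin{theorem}\label{thm:forward}
Let $\lambda>A$ and $T=\Q_\varepsilon(f)$. Then
$\Q_{\varepsilon+\delta}(f\circ g)\le\lambda T+O(\sqrt{T+1}/\delta)$.
\end{theorem}

\begin{proof}
Take the vectors of Fact~\ref{fact:dual}, and put
\[
U_x=(-1)^{g(x)},\qquad V_x=\bigoplus_j u_{x,j}\otimes\ket{x_j\oplus g(x)},
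\]
where summand $j$ queries position $j$. When $x_j\ne y_j$, the last factors agree
exactly when $g(x)\ne g(y)$. Hence
\[
V_x^*(I-O_xO_y)V_y=2\cdot\mathbf 1[g(x)\ne g(y)]=1-U_xU_y .
\]
Since $\|V_x\|^2\le A<\lambda$, Lemma~\ref{lem:prescribed} with $L_x=\lambda$ gives
a gadget with transfer function $(-1)^{g(x)}e^{\ii\lambda\omega}+O(\omega^2)$. The
same lemma with $U_x=1$ and $V_x=0$ gives a second gadget, with transfer function
$e^{\ii\lambda\omega}+O(\omega^2)$.

A query of the algorithm for $f$ multiplies $\ket{i,b}$ by $(-1)^{bz_i}$. Replace
it by a direct sum over $(i,b)$ of gadgets that query $x^i$, using the first gadget
when $b=1$ and the second when $b=0$. Tensor with the identity on the workspace.
The resulting transfer function is within $O(\omega^2)$, in operator norm, of
$e^{\ii\lambda\omega}$ times the query to $z$. Follow it by the algorithm's next
unitary. Lemma~\ref{lem:chain} now applies, with $\phi_t$ the states of the
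algorithm on $z$.
\end{proof}

\subsection{Quantum lower bound}

We use twice the fact that every contraction $F$ can be written as $J_0^*J_1$ for
two isometries into a common space. One choice is $J_0\xi=\xi\oplus0$ and
$J_1\xi=F\xi\oplus(I-F^*F)^{1/2}\xi$.

\begin{theorem}\label{thm:reverse}
Let $\lambda>1/A$ and $T=\Q_\varepsilon(f\circ g)$. Then
$\Q_{\varepsilon+\delta}(f)\le\lambda T+O(\sqrt{T+1}/\delta)$.
\end{theorem}

\begin{proof}
\emph{The encoding.}
For $a\in\zo$, let $X_a=g^{-1}(a)$. Let $F:\CC^{X_1}\to\CC^{X_0}$ be the
off-diagonal block of an optimal adversary matrix, divided by $A$. Then $\|F\|=1$
and $\|F\circ\Delta_j\|\le1/A$. Write $F=J_0^*J_1$ with isometries
$J_a:\CC^{X_a}\to\Hh$, and let $P_a=J_aJ_a^*$. Choose unit vectors
$v_a\in\CC^{X_a}$ with $\langle v_0,Fv_1\rangle=1$. Then
\begin{equation}\label{eq:start}
J_0v_0=J_1v_1 .
\end{equation}

\emph{One query.}
Fix a position $j\in[m]$ and a control bit $b$. Let
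$Z_a=\operatorname{diag}((-1)^{bx_j})$ act on $\CC^{X_a}$. Define unitaries on
$\Hh$, and an operator $E$, by
\[
U_a=J_aZ_aJ_a^*+(I-P_a),\qquad E=\tfrac12(I-U_0^*U_1).
\]
Since $U_aJ_a=J_aZ_a$, we have
\[
J_0^*EJ_1=\tfrac12(F-Z_0FZ_1)=b\,(F\circ\Delta_j).
\]
Thus $\|P_0EP_1\|\le1/A$.

Put $L_a=\lambda P_a+\kappa(I-P_a)$. As $\kappa\to\infty$, the operator
$L_0^{-1/2}EL_1^{-1/2}$ tends to $P_0EP_1/\lambda$, whose norm is less than $1$.
Fix $\kappa$ and $0<\rho<1$ so that $\|L_0^{-1/2}EL_1^{-1/2}\|\le\rho$. Write
$L_0^{-1/2}EL_1^{-1/2}=\rho\,W_0^*W_1$ with isometries $W_a$, and set
$V_a=\sqrt\rho\,W_aL_a^{1/2}$. Then
\[
V_a^*V_a=\rho L_a,\qquad 2V_0^*V_1=I-U_0^*U_1 .
\]
The second identity and its adjoint give \eqref{eq:gram} for the one-bit oracle
$O_a=(-1)^a$. Apply Lemma~\ref{lem:prescribed}. Since $U_a$ is unitary and
$L_aJ_a=\lambda J_a$, we obtain a gadget that queries only the bit $a$ and
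satisfies
\begin{equation}\label{eq:onequery}
\bigl\|\Psi^{j,b}_a(e^{\ii\omega})J_a-e^{\ii\lambda\omega}J_aZ_a\bigr\|=O(\omega^2).
\end{equation}

\emph{The simulation.}
Let $\psi_x^t$ be the state of an optimal algorithm for $f\circ g$ on
$x=(x^1,\dots,x^n)$, after query $t$ and the unitary that follows it. The
simulator keeps the registers of this algorithm and $n$ copies of $\Hh$. For an
input $z$ to $f$, define
\[
\phi_t=\sum_{x\in X_{z_1}\times\dots\times X_{z_n}}
\Bigl(\bigotimes_{i=1}^n v_{z_i}(x^i)\,J_{z_i}\ket{x^i}\Bigr)\otimes\psi_x^t .
\]
By \eqref{eq:start}, $\phi_0$ does not depend on $z$.

On the subspace where the algorithm's query register holds $(i,j,b)$, apply the
gadget $\Psi^{j,b}$ to copy $i$ of $\Hh$, with $z_i$ as its queried bit. Then apply
the algorithm's next unitary. In $\phi_{t-1}$, copy $i$ is supported on the range
of $J_{z_i}$, and the subspaces for different $(i,j,b)$ are orthogonal. So
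\eqref{eq:onequery} gives the hypothesis of Lemma~\ref{lem:chain}, with a constant
independent of $n$. We can therefore prepare $\phi_T$ to trace distance $\delta$
within the stated number of queries to $z$.

Because the $J_{z_i}$ are isometries, the algorithm's registers in $\phi_T$ hold a
mixture of the states $\psi_x^T$, over inputs $x$ with $g(x^i)=z_i$ for all $i$.
Measuring them gives a valid output for $z$ with probability at least
$1-\varepsilon$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For every $\eta>0$, a term $O(\sqrt{T+1}/\delta)$ is at most $\eta T$ plus a
constant independent of $T$. Theorem~\ref{thm:forward} with $\lambda=A+\gamma/2$
and $\eta=\gamma/2$ gives the first inequality. For the second, note that
$A\ge1>\gamma$. Choose $\lambda>1/A$ and $\eta>0$ with $\lambda+\eta=1/(A-\gamma)$,
apply Theorem~\ref{thm:reverse}, and rearrange.
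\end{proof}

\section{Further results}\label{sec:further}

\subsection{Amortized exact learning}

The upper bound in Theorem~\ref{thm:amort} holds even when each instance is chosen
according to the earlier answers.

\begin{lemma}\label{lem:adaptive}
Fix a class $\Cc$ and $\lambda>\Adv(\Cc)/2$. Consider a deterministic procedure
with $n$ steps. Each step adaptively selects a tuple of input bits, promised to
form a member of $\Cc$, and learns that member. The procedure can be simulated with
error $\varepsilon$ using $\lambda n+O_{\Cc,\lambda}(\sqrt{n/\varepsilon})$ quantum
queries.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:dual} to the identity function on $\Cc$. The vectors
$U_c=\ket c$ and $V_c=2^{-1/2}\bigoplus_ju_{c,j}$ satisfy \eqref{eq:gram}, and
$\|V_c\|^2<\lambda$. Lemma~\ref{lem:prescribed} gives a gadget whose coordinate
$c$, on input $c$, has delay $\lambda$ and bounded dispersion. Place a copy at each
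node of the procedure's tree and use Lemma~\ref{lem:tree}. That lemma involves only
the correct path, so the promise need not hold at the other nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amort}]
Put $A=\Adv(\Cc)$. Lemma~\ref{lem:adaptive} shows that the upper limit is at most
$A/2$. For the lower limit, take an optimal adversary matrix $\Gamma$, with its
sign chosen so that $\Gamma v=Av$ for a real unit vector $v$. The diagonal of
$\Gamma$ is zero, so $B=AI-\Gamma$ satisfies Lemma~\ref{lem:converse} with $a=A$
and $b=2A$. Thus
\[
\Q_\varepsilon(\Cc^n)\ge nA/2-2A\sqrt{2n}/(1-\varepsilon).\qedhere
\]
\end{proof}

The Booleanization argument of~\cite[Section 4.1]{AGM26} produces a function
$g:\Cc\to\zo$ with $\Adv(g)\ge\frac12\Adv(\Cc)$. This factor of two now holds for
actual query counts. By Theorem~\ref{thm:vandam}, and Theorem~\ref{thm:comp} with
$f$ the identity, evaluating many copies of $g$ costs $\frac12\Adv(g)$ per copy. So
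every class has a yes/no question whose amortized cost is at least half that of
learning.

\subsection{Ordered search}

The constant for ordered search has its own literature, and we claim no priority
for it. We include it to show how the leading constant of a single problem can
follow from Lemma~\ref{lem:adaptive}. Let $\mathcal T_N$ be the class of thresholds
$c_t(j)=\mathbf 1[j\ge t]$, with $t,j\in[N]$. H{\o}yer, Neerbek and
Shi~\cite{HNS02} proved, for $\varepsilon<\frac12$, that
$\Q_\varepsilon(\mathcal T_N)\ge(1-2\sqrt{\varepsilon(1-\varepsilon)})(\ln N-1)/\pi$.

\begin{corollary}
For every fixed $\varepsilon>0$, we have
$\Q_\varepsilon(\mathcal T_N)\le(1/\pi+o(1))\ln N$.
\end{corollary}

\begin{proof}
Following Childs and Lee~\cite{CL08}, let $\xi_r=\binom{2r}r4^{-r}$. These numbers
satisfy $\sum_{r=0}^s\xi_r\xi_{s-r}=1$ for all $s\ge0$, and $\xi_r^2\le1/(\pi r)$
for $r\ge1$. For $\mathcal T_k$, put $u_{t,j}=\xi_{j-t}$ if $j\ge t$, and
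$u_{t,j}=\xi_{t-1-j}$ otherwise. For $t<t'$ we have
$\sum_{j=t}^{t'-1}u_{t,j}u_{t',j}=1$. Also
$\sum_ju_{t,j}^2\le\frac2\pi\ln k+O(1)$. With these vectors, the proof of
Lemma~\ref{lem:adaptive} allows $\lambda=\frac1\pi\ln k+O(1)$.

A $k$-ary search learns $\mathcal T_N$ through $\lceil\log_kN\rceil$ adaptively
chosen instances of $\mathcal T_k$. Hence
$\limsup_N\Q_\varepsilon(\mathcal T_N)/\ln N\le1/\pi+O(1/\ln k)$ for every $k\ge2$.
Let $k\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ang88} D. Angluin. Queries and concept learning.
\emph{Machine Learning}, 1988.

\bibitem{ACL21} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar and
R. de Wolf. Two new results about quantum exact learning. \emph{Quantum}, 2021.

\bibitem{AGM26} S. Arunachalam, A. S. Gilani and N. S. Mande. Optimal
quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

\bibitem{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf.
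Quantum lower bounds by polynomials. \emph{J. ACM}, 2001.

\bibitem{BT20} S. Beigi and L. Taghavi. Quantum speedup based on classical
decision trees. \emph{Quantum}, 2020.

\bibitem{BJY24} A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time
complexity. \emph{Quantum}, 2024.

\bibitem{BL20} A. Belovs and T. Lee. The quantum query complexity of composition
with a relation. arXiv:2004.06439, 2020.

\bibitem{BY23} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the
quantum adversary. arXiv:2301.02003, 2023.

\bibitem{Chi09} A. M. Childs. Universal computation by quantum walk.
\emph{Phys. Rev. Lett.}, 2009.

\bibitem{CL08} A. M. Childs and T. Lee. Optimal quantum adversary lower bounds
for ordered search. \emph{ICALP}, 2008.

\bibitem{CGM09} R. Cleve, D. Gottesman, M. Mosca, R. Somma and D. Yonge-Mallo.
Efficient discrete-time simulations of continuous-time quantum query algorithms.
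\emph{STOC}, 2009.

\bibitem{CMP22} A. Cornelissen, N. S. Mande and S. Patro. Improved quantum query
upper bounds based on classical decision trees. \emph{FSTTCS}, 2022.

\bibitem{vD98} W. van Dam. Quantum oracle interrogation: getting all information
for almost half the price. \emph{FOCS}, 1998.

\bibitem{FGG08} E. Farhi, J. Goldstone and S. Gutmann. A quantum algorithm for
the Hamiltonian NAND tree. \emph{Theory of Computing}, 2008.

\bibitem{FGGS99} E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the
number of functions that can be distinguished with $k$ quantum queries.
\emph{Phys. Rev. A}, 1999.

\bibitem{HLS07} P. H{\o}yer, T. Lee and R. \v{S}palek. Negative weights make
adversaries stronger. \emph{STOC}, 2007.

\bibitem{HNS02} P. H{\o}yer, J. Neerbek and Y. Shi. Quantum complexities of
ordered searching, sorting, and element distinctness. \emph{Algorithmica}, 2002.

\bibitem{Kot14} R. Kothari. An optimal quantum algorithm for the oracle
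identification problem. \emph{STACS}, 2014. arXiv:1311.7685.

\bibitem{LMR11} T. Lee, R. Mittal, B. Reichardt, R. \v{S}palek and M. Szegedy.
Quantum query complexity of state conversion. \emph{FOCS}, 2011.

\bibitem{LR13} T. Lee and J. Roland. A strong direct product theorem for quantum
query complexity. \emph{Computational Complexity}, 2013.

\bibitem{LL16} C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query
complexity inspired by the Elitzur--Vaidman bomb tester.
\emph{Theory of Computing}, 2016.

\bibitem{Rei09} B. Reichardt. Span programs and quantum query complexity: the
general adversary bound is nearly tight for every Boolean function.
\emph{FOCS}, 2009. arXiv:0904.2759.

\bibitem{SG04} R. Servedio and S. Gortler. Equivalences and separations between
quantum and classical learnability. \emph{SIAM J. Comput.}, 2004.

\bibitem{Spa08} R. \v{S}palek. The multiplicative quantum adversary.
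\emph{CCC}, 2008.

\bibitem{Zal99} C. Zalka. Grover's quantum searching algorithm is optimal.
\emph{Phys. Rev. A}, 1999.

\end{thebibliography}
\end{document}
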